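\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,booktabs,hyperref}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{rema}{Remark}
\newtheorem{exam}{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cD}{\mathcal{D}_\ell}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\vx}{\bm{x}}
\newcommand{\ve}{\bm{e}}
\newcommand{\vp}{\bm{p}}
\newcommand{\vg}{\bm{g}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vV}{\bm{V}}
\newcommand{\vG}{\bm{G}}
\newcommand{\vW}{\bm{W}}
\newcommand{\one}{\bm{1}}
\newcommand{\Tm}{T_{\max}}
\newcommand{\Unif}{\mathrm{Unif}}
\allowdisplaybreaks

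\title{Where the Shortcut Ends: Exact Diversity and Sample Thresholds\\ for Induction Heads in Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A transformer trained to copy the token after a trigger may learn an induction head or a positional shortcut. For a single-layer model trained with two gradient steps, Kawata et al.\ showed that a ``max-sum'' ratio of the training lengths decides between the two. Their threshold is determined up to constant factors, and their finite-sample guarantee needs more than $N^5$ sequences on successful distributions, where $N$ is the vocabulary size. We locate the transition exactly, for the same model and algorithm and under weaker assumptions. We give an explicit index $\Phi$ of the length distribution such that the model generalizes out-of-distribution (OOD) when $\Phi<1$ and fails when $\Phi>1$, provided the vocabulary is large enough. With $K$ triggers and training lengths of comparable size, $O(N\log N)$ sequences suffice for the value matrix and $\tilde O(K)$ for the key-query matrix. No number of gradient steps from zero initialization can do with fewer than order $N\log N$ and $K\log K$. For lengths drawn uniformly from a window, we also find the exact leading constants of both sample sizes.
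\end{abstract}

\section{Introduction}

An \emph{induction head} completes a pattern $[A,B,\dots,A]$ by finding the earlier $A$ and copying its successor \cite{Elh,Ols}. This rule works wherever the pattern sits in the context. When the training sequences have a rigid layout, attention can also find $B$ from positions alone. The two circuits agree on the training data and disagree once the layout changes. Out-of-distribution (OOD) performance therefore depends on which of them training produces.

\paragraph{Motivation.}
Kawata, Song, Bietti, Nishikawa, Suzuki, Vaiter and Wu \cite{Kaw} proved that, in a solvable model with $K$ trigger tokens, this choice is made by the diversity of the training lengths. The model generalizes OOD if their max-sum ratio is below $\epsilon_1$ and fails if it is above $\epsilon_2$, for two unspecified quantities $\epsilon_1,\epsilon_2=\Theta(1/K)$. Distributions in between are not covered. Their finite-sample theorem has no accompanying lower bound, and it asks for a number of sequences that grows like the fifth power of the vocabulary size. This leads to our question.
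\begin{center}
\emph{Exactly how diverse, and exactly how large, must the pretraining data be\\ for the induction head to prevail?}
\end{center}

\subsection{Our Contributions}

\paragraph{Trigger-output Copying.}
We keep the task, architecture, algorithm and success criterion of \cite{Kaw}. A trigger occurs twice, and at its second occurrence the model must return the token that followed the first. In training this token always lies in the middle of the input. OOD generalization means a correct prediction on \emph{every} test sequence, wherever the token lies.

\paragraph{Main Findings.}
We improve the main theorem of \cite{Kaw} in both its infinite-sample and its finite-sample form.
\begin{itemize}[leftmargin=1em]
\item \textbf{Exact threshold.} The transition occurs at $\Phi=1$ for an explicit index $\Phi$ (Theorem~\ref{theo:inf}). This holds for every $K\ge1$. For many triggers and long sequences, the critical max-sum ratio is $(1+o(1))/K$.
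\item \textbf{Optimal sample sizes.} We reduce both sample sizes for every length distribution (Theorem~\ref{theo:fin}). When the lengths are comparable and polynomial in $K$, our bounds match lower bounds that hold for any number of gradient steps (Proposition~\ref{prop:lower}).
\item \textbf{Exact constants.} For uniform windows of lengths, the success probability jumps from $0$ to $1$ at explicit multiples of $N\log N$ and $K\log K$ samples (Theorem~\ref{theo:sharp}).
\end{itemize}
In the table below, $\Tm$ is the longest training input and $|\Phi-1|$ is bounded away from zero. The sample sizes are evaluated for subtext lengths uniform on $\{4K,\dots,8K\}$.
\begin{center}
\begin{tabular}{lll}
\toprule
 & \cite{Kaw} & This paper\\
\midrule
Threshold & up to constant factors & $\Phi=1$\\
Range of parameters & $K=o(N^{1/3})$, $K^2\Tm=o(N)$ & $K,\Tm\le cN$\\
Samples, value matrix & $\tilde O(N^5K)$ & $\Theta(N\log N)$\\
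Samples, key-query matrix & $\tilde O(N^3/K)$ & $\Theta(K\log K)$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Related Works}

The closest work is \cite{Kaw}, and we know of no later improvement of its theorems. It builds on the trigger task and the gradient formulas of Bietti et al.\ \cite{Bie}. From \cite{Kaw} we take the leading form of the population key-query gradient, and the idea of exposing the shortcut with a test sequence whose irrelevant tokens are all equal. The formation of induction heads on Markov data is analyzed in \cite{Nic,Che}. Competition between circuits is studied through a positional-to-semantic phase transition in \cite{Cui}, through invariant manifolds of the dynamics in \cite{Mus}, and through the choice of positional encoding in \cite{Sin}. Vural et al.\ \cite{Vur} give finite-sample upper and lower bounds for a few gradient steps on a factual recall task with random embeddings. Our exact constants come from the extreme loads of a balls-into-bins process, a classical subject \cite{ER,RS}. In one limit they involve the Chernoff--Hellinger divergence of Abbe and Sandon \cite{AS}.

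\section{Problem Setting}

\paragraph{Notations.}
We write $[a:b]=\{a,\dots,b\}$ and $[b]=[1:b]$. The indicator of an event is $\I(\cdot)$, and $\|\cdot\|_\infty$ is the largest absolute entry of a vector or matrix. Semicolons stack column vectors. Logarithms are natural, and $c,C>0$ are universal constants. The setting below is that of \cite{Kaw}, where $K$ is called $N_{\mathrm{trg}}$.

\subsection{Data Generating Process}

The vocabulary $[N]$ consists of the triggers $[K]$ and the $n=N-K$ \emph{ordinary} tokens $\cU=[K+1:N]$. The maximum sequence length is $L$.

\begin{defi}[Data Distribution]\label{def:data}
Let $\ell_1,\ell_2\ge1$ and $T=\ell_1+\ell_2+3\le L-1$. A sequence with subtext lengths $(\ell_1,\ell_2)$, trigger $w\in[K]$ and label $o\in\cU$ has the form
\[
z_{1:T}=(z_1,\dots,z_{\ell_1},\ w,\ o,\ z_{\ell_1+3},\dots,z_{T-1},\ w),
\]
where the remaining \emph{irrelevant} tokens lie in $\cU$. In a training sequence, $\ell_1=\ell_2=\ell\sim\cD$, and $w$, $o$ and the irrelevant tokens are uniform and independent.
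\end{defi}

Let $q_\ell$ be the mass function of $\cD$ and $\cS$ its support. As in \cite{Kaw}, $\min\cS\ge4$. Put $T_\ell=2\ell+3$ and $\Tm=\max_{\ell\in\cS}T_\ell$.

\paragraph{OOD Generalization.}
A model \emph{generalizes OOD} if $o$ is the unique maximizer of its logits on every sequence of Definition~\ref{def:data}, including those with $\ell_1\ne\ell_2$.

\subsection{Gradient-based Training of Single-layer Transformer}

\paragraph{Architecture and Embedding.}
Position $t$ is embedded as $\vx_t=(\vp_t;\ve_{z_t};\ve_{z_{t-1}})\in\R^{L+2N}$. Here $\vp_t$ and $\ve_z$ are one-hot vectors and $\ve_{z_0}=\bm0$. The logits are
\[
f(z_{1:T})=\vW_V\sum_{t=1}^T\sigma_t\vx_t\in\R^N,\qquad
(\sigma_t)_{t\le T}=\mathrm{Softmax}\big((\vx_t^\top\vW_{KQ}\vx_T)_{t\le T}\big).
\]
The loss is the cross-entropy $-\log\mathrm{Softmax}(f)_o$.

\paragraph{Gradient-based Learning Algorithm.}
\emph{Algorithm 1} starts from $\vW_V=\bm0$ and $\vW_{KQ}=\bm0$ and takes two steps.
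\begin{enumerate}[leftmargin=*]
\item One gradient step on $\vW_V$ with rate $\eta_V>0$, using the average loss of $M_V$ training sequences.
\item One gradient step on $\vW_{KQ}$ with rate $\eta_{KQ}>0$, using the average loss of $M_{KQ}$ fresh training sequences.
\end{enumerate}

\section{Main Result: The Exact Transition Between Mechanisms}

\subsection{Positional Shortcut vs.\ Induction Head}

Attention is uniform at initialization, so a sequence of length $T$ enters both gradients with weight $1/T$. We normalize these weights by setting
\[
\mu=\sum_{\ell\in\cS}\frac{q_\ell}{T_\ell},\qquad
\xi_\ell=\frac1{\mu T_\ell},\qquad
\pi_\ell=q_\ell\xi_\ell,\qquad
\pi_*=\max_{\ell\in\cS}\pi_\ell,\qquad
\kappa=\max_{\ell\in\cS}\xi_\ell .
\]
Then $\pi$ is a probability vector, which we extend by zero outside $\cS$. The number $\kappa\ge1$ is at most the ratio of the longest to the shortest training input.

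\begin{defi}[Shortcut Index]\label{def:phi}
Let
\[
b=\sum_{\ell\in\cS}\frac{\pi_\ell}{T_\ell},\qquad
b(t)=\sum_{\ell\in\cS:\,T_\ell<t}\frac{\pi_\ell}{T_\ell},\qquad
H(t)=\pi_{t-2}+\pi_{t-3}+2b+2b(t).
\]
The shortcut index of $\cD$ is
\[
\Phi=\max_{\ell\in\cS}\ \max_{t\in\{\ell+2,\ell+3\}}\Big[\Big(K-1+\frac2{T_\ell}\Big)\pi_\ell+H(t)\Big].
\]
\end{defi}

\paragraph{Interpretation of the shortcut index.}
We show in Appendix~\ref{app:select} that
\begin{equation}\label{eq:phibounds}
K\pi_*<\Phi\le\pi_*\big(K+4+2\log(1/\pi_*)\big).
\end{equation}
Hence $\Phi=K\pi_*+O(K^{-1}\log K)$ as $K\to\infty$ with $K\pi_*$ bounded. The max-sum ratio of \cite{Kaw} is $R=\max_\ell(q_\ell/\ell)/\sum_\ell(q_\ell/\ell)$, and $\pi_*$ is the same ratio with $T_\ell$ in place of $\ell$. The two differ by a factor of at most $1+3/(2\min\cS)\le11/8$. For many triggers and long sequences, $\Phi=1$ therefore means $R=(1+o(1))/K$. For few triggers, the arrangement of the lengths matters too.

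\begin{exam}
Let $K=1$. Every distribution with support $\{\ell,\ell+1\}$ has $\Phi\ge H(\ell+3)>1$. The distribution on $\{\ell,\ell+2\}$ with $\pi_\ell=\pi_{\ell+2}=1/2$ has $\Phi\le\frac1{11}+\frac12+\frac4{11}<1$. So the value of $R$ alone does not determine the side of the transition.
\end{exam}

\paragraph{Learning under Population Loss.}
Let $\varepsilon\in(0,1/2]$ be a tolerance, which may depend on all other parameters.

\begin{assumption}[Scaling]\label{ass}
$\max\{K,\Tm,\eta_V\}\le c\,\varepsilon N$ for a small enough universal constant $c$.
\end{assumption}

\begin{theo}[Infinite Sample Setting]\label{theo:inf}
Under Assumption~\ref{ass}, run Algorithm 1 on the expected loss.
\begin{itemize}[leftmargin=1em]
\item If $\Phi\le1-\varepsilon$ and $\eta_V\eta_{KQ}\ge12NK\log L/(\varepsilon\mu^2)$, the model generalizes OOD. On every test sequence it puts attention at least $1-1/L$ on the token after the first trigger.
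\item If $\Phi\ge1+\varepsilon$, then for every $\eta_{KQ}>0$ the model errs on some sequence with $\ell_1\ne\ell_2$. On that sequence, one of the shortcut positions $(T+1)/2$ and $(T+3)/2$ receives more attention than the token after the first trigger.
\end{itemize}
\end{theo}

\paragraph{Learning under Empirical Loss.}
The threshold stays in the same place with finitely many samples.

\begin{theo}[Finite Sample Setting]\label{theo:fin}
Under Assumption~\ref{ass}, let $\delta\in(0,1)$ and run Algorithm 1 with
\[
M_V\ge C\kappa N\log\frac N\delta,\qquad
M_{KQ}\ge\frac{C\kappa K}{\varepsilon^2}\log\frac{K\Tm}{\delta}.
\]
Then both assertions of Theorem~\ref{theo:inf} hold with probability at least $1-\delta$.
\end{theo}

\begin{rema}\
\begin{itemize}[leftmargin=1em]
\item The bound on $M_V$ does not depend on the distance $\varepsilon$ to the threshold. The bound on $M_{KQ}$ does not depend on the vocabulary size.
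\item The theorems of \cite{Kaw} assume $K=o(N^{1/3})$, $K^2\Tm=o(N)$, $L=\mathrm{poly}(N)$, $\eta_V\lesssim1$ and $\eta_V\eta_{KQ}\gtrsim N^3K^{-3}\log N$. Up to logarithms, they require
\[
M_V\gtrsim\frac{N^5}{K^2}\Big(\frac{\sum_\ell\sqrt{q_\ell}}{\sum_\ell q_\ell/\ell}\Big)^2,\qquad
M_{KQ}\gtrsim\frac{N^3}{K^2}\Big(\sum_\ell\sqrt{q_\ell}\Big)^2 .
\]
Since $\kappa\le1/\mu\le\Tm$, these hypotheses imply ours for fixed $\varepsilon$, $\delta=1/N$ and large $N$. By \eqref{eq:phibounds}, $R\le c/K$ gives $\Phi\le1/2$ and $R\ge3/K$ gives $\Phi\ge2$. Both theorems of \cite{Kaw} therefore follow from ours.
\end{itemize}
\end{rema}

We complement Theorem~\ref{theo:fin} with lower bounds.

\begin{prop}\label{prop:lower}
Let $K\le N/2$ and $N\ge4$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Start from zero and take any number of gradient steps, with any step sizes and mini-batches. Suppose the updates of $\vW_V$ and $\vW_{KQ}$ use pools of $M_V$ and $M_{KQ}$ i.i.d.\ training sequences; the pools may overlap. Fix $\zeta\in(0,1)$. The probability of OOD generalization tends to $0$ if $N\to\infty$ and $M_V\le(1-\zeta)n\log n$. It also tends to $0$ if $K\to\infty$ and $M_{KQ}\le(1-\zeta)K\log K$.
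\item If $\Tm\le n$ and $q_{\min\cS}\ge1/N$, then Algorithm 1 generalizes OOD with probability at most $6M_V/(\kappa n)+e^{-M_V/N}$.
\end{enumerate}
\end{prop}

By (i), Theorem~\ref{theo:fin} is optimal up to constants when $\kappa=O(1)$, $\Tm\le K^{O(1)}$ and $\varepsilon,\delta$ are fixed. Under the hypotheses of (ii), the two parts together show that success with probability $1/2$ requires $M_V\gtrsim N(\kappa+\log N)$ for large $N$. So the factor $\kappa$ in $M_V$ cannot be dropped.

\begin{exam}\label{ex:window}
For $\cD=\Unif([4K:8K])$, Jensen's inequality gives $\mu\ge1/(12K+3)$. Hence $\kappa\le3/2$ and $\pi_*\le3/(8K+3)$. Also $b\le1/(8K+3)$, and $b(t)=0$ for $t\le8K+3$. It follows that $\Phi\le4/5$ for every $K$. Thus $O(N\log N)$ and $O(K\log(2K))$ samples suffice for all $K\le cN$.
\end{exam}

\subsection{Mechanism of Algorithm Selection}

This subsection describes the ideas informally. Full proofs are in the appendix.

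\paragraph{Location of the threshold.}
Consider a test sequence of length $T_\ell$ whose label is at position $j=\ell_1+2$. For large $K$, the population attention score of position $t$ is close to a multiple of
\[
\underbrace{\I(t=j)}_{\text{induction head}}+\underbrace{K\pi_\ell\,\I(t\in\{\ell+2,\ell+3\})}_{\text{positional shortcut}}.
\]
Cross terms between tokens and positions add a profile that is lowest at the start of the sequence. The hardest test therefore has $j=3$. On the worst such test, the shortcut leads the induction head by $\Phi-1$.

\paragraph{Why a coarse value matrix is enough.}
The analysis of \cite{Kaw} first makes the empirical value matrix very close to its expectation in spectral norm. With $N\log N$ samples, single entries still have errors of constant relative size. However, the label of a fresh sequence is independent of the tokens at all positions other than its own. Up to a small term from the output softmax, the errors in the value matrix therefore change the expected attention gradient on positions and triggers by \emph{one scalar factor} (Lemma~\ref{lem:cancel}). This factor multiplies the two mechanisms equally, so it does not move the threshold.

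\paragraph{Why attention needs few samples.}
Each attention score involves at most nine entries of $\vW_{KQ}$, so entrywise bounds suffice. Entries indexed by ordinary tokens are numerous, but each is rarely updated. Their tails decay like a power of $\max\{K,\Tm\}/N$, which absorbs the union bound over the vocabulary (Lemma~\ref{lem:lex}).

\subsection{Tradeoff between Diversity and Sample Size}

With $K\log K$ samples, the least represented trigger competes with the most represented length. With $N\log N$ samples, the copying signal of the least represented label competes with the bias toward the most represented one. We solve both contests for uniform windows, the family used in the experiments of \cite{Kaw}.

For $r\ge0$, let $\kappa_r=r/\log(1+r)$, with $\kappa_0=1$. Let $\xi^{(r)}=\kappa_r/(1+rU)$ with $U\sim\Unif([0,1])$, so that $\E\xi^{(r)}=1$. Define
\[
I_r(x)=\sup_{s\in\R}\big\{sx-\E[e^{s\xi^{(r)}}-1]\big\},\qquad x>0 .
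\]
This is the Legendre transform of a smooth, strictly convex function whose derivative has range $(0,\infty)$. It is therefore continuous, strictly decreasing on $(0,1]$, zero at $1$, and strictly increasing to infinity on $[1,\infty)$. In particular $I_0(x)=x\log x-x+1$. For $\rho\in(0,1)$, there are unique $y_*\in(1/2,1)$ and $x_*\in(\rho,1)$ with
\[
I_r(y_*)=I_r(2y_*),\qquad I_r(x_*)=\frac{\rho}{\kappa_r}\,I_0\Big(\frac{x_*}\rho\Big).
\]
Set $\alpha_*=1/I_r(y_*)$ and $\beta_*=1/I_r(x_*)$. For $\rho\ge1$, set $\beta_*=\infty$.

\begin{theo}[Exact Sample Thresholds]\label{theo:sharp}
Let $K\to\infty$ and $\cD=\Unif([\ell_0:\ell_0+m-1])$, with $m/\ell_0\to r\in[0,\infty)$ and $K\pi_*\to\rho\in(0,\infty)$. Assume $\Tm\le K^{O(1)}$, $\max\{\Tm,\eta_V\}=o(N)$ and $\eta_V\eta_{KQ}\mu^2/(NK\log L)\to\infty$. Run Algorithm 1 with
\[
\frac{M_V}{N\log N}\to\alpha\in(0,\infty),\qquad\frac{M_{KQ}}{K\log K}\to\beta\in(0,\infty).
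\]
\begin{itemize}[leftmargin=1em]
\item If $\alpha>\alpha_*$ and $\beta>\beta_*$, the probability of OOD generalization tends to $1$.
\item If $\alpha<\alpha_*$ or $\beta<\beta_*$, it tends to $0$.
\end{itemize}
\end{theo}

\begin{exam}
For a narrow window ($r=0$) and $\rho<1$, the equations give $y_*=e/4$ and $x_*=(1-\rho)/\log(1/\rho)$. Hence
\[
\alpha_*=\frac{2}{2-e\log2}\approx17.27,\qquad\beta_*=\frac1{x_*\log x_*-x_*+1}.
\]
Here $1/\beta_*$ is the Chernoff--Hellinger divergence \cite{AS} between the Poisson means $1$ and $\rho$. As $\rho\to0$, $\beta_*\to1$, which meets Proposition~\ref{prop:lower}(i). As $\rho\to1$, $\beta_*\sim8/(1-\rho)^2$. So the factor $\varepsilon^{-2}$ in Theorem~\ref{theo:fin} is necessary.
\end{exam}

These results also bear on the choice of pretraining distribution. Kawata et al.\ found that a linearly increasing $q_\ell$ minimizes the cost \emph{per sequence}, and noted that accounting for sample size might change the answer. It does. Take $q_\ell\propto T_\ell$ on $[4:2K+3]$, so that $K\pi_*=1/2$ and $\kappa=(2K+10)/11$. For $\log N\ll K\le\sqrt N$, Proposition~\ref{prop:lower} shows that Algorithm 1 needs $\Omega(NK)$ sequences. The window of Example~\ref{ex:window} has the same order of cost per sequence and needs only $O(N\log N)$.

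\section{Conclusion}

For the model and algorithm of \cite{Kaw}, the transition from shortcut to induction head lies at $\Phi=1$. When the training lengths are comparable, it is already visible with a constant multiple of the data needed to see each label once. For uniform windows we obtained the phase diagram in diversity and in both sample sizes.

Several questions remain. We do not treat the critical values $\Phi=1$, $\alpha=\alpha_*$ and $\beta=\beta_*$. For unbounded $\kappa$, our upper and lower bounds need not agree up to constants. Finally, apart from Proposition~\ref{prop:lower}(i), our results concern two gradient steps, and longer training may have a different threshold.

\appendix

\section{Preliminaries}

Put $J=\max\{K,\Tm\}$ and $\Lambda=\max\{1,K\pi_*\}$. For a training sequence write $\xi=\xi_\ell$, so that $0<\xi\le\kappa$ and $\E\xi=1$. We write $\hat\E$ for the average over the batch of the step under discussion. In the infinite sample setting, $\hat\E=\E$.

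A coordinate of $\R^{L+2N}$ is \emph{lexical} if it encodes an ordinary token, current or previous. It is \emph{structural} if it encodes a position or a trigger. An entry of a square matrix is structural if both indices are structural, and lexical otherwise. For a training sequence and a structural coordinate $a$,
\begin{equation}\label{eq:struct}
(\vx_t[a])_{t\le T}\text{ is determined by }(\ell,w),\qquad
\sum_{t\le T}\vx_t[a]\le2,\qquad
\E\big[\xi\,\vx_T[a]\big]\le\frac\Lambda K .
\end{equation}
The last expectation equals $\pi_\ell$ for position $T_\ell$, equals $1/K$ for a current trigger, and vanishes otherwise.

We use the inequalities of Bernstein and Chernoff. For independent $X_i$ and $x>0$,
\begin{align}
\P\Big(\Big|\sum_i(X_i-\E X_i)\Big|\ge x\Big)&\le2e^{-x^2/(2v+2\tau x)}
&&\text{if }|X_i|\le\tau,\ \sum_i\E X_i^2\le v,\label{eq:bern}\\
\P\Big(\sum_iX_i\ge x\Big)&\le(ev/x)^{x/\tau}
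&&\text{if }0\le X_i\le\tau,\ \sum_i\E X_i\le v.\label{eq:cher}
\end{align}
The following variant handles the number of occurrences of an ordinary token.

\begin{lemm}\label{lem:rare}
Let $(Y_i,Z_i)_{i\le M}$ be i.i.d., with $0\le Y_i\le\kappa$ and $\E Y_i\le p$. Given $Y_i$, let the law of $Z_i$ be a mixture of the laws $\mathrm{Bin}(d,1/n)$ with $d\le J$. If $\zeta\in(0,1]$ and $Q=\zeta n/J\ge e^4$, then
\[
\P\Big(\frac1M\sum_iY_iZ_i\ge\zeta p\Big)\le Q^{-\zeta pM/(2\kappa)} .
\]
\end{lemm}

\begin{proof}
We have $\E[Q^{Z_i}\mid Y_i]\le(1+Q/n)^J\le e^\zeta$. Since $Y_i/\kappa\le1$, Jensen's inequality gives
\[
\E[Q^{Y_iZ_i/\kappa}\mid Y_i]\le e^{\zeta Y_i/\kappa}\le1+2\zeta Y_i/\kappa .
\]
By independence and Markov's inequality, the probability is at most $(e^2/Q)^{\zeta pM/\kappa}$. Finally $e^2\le\sqrt Q$.
\end{proof}

\section{Infinite Sample Analysis}

The formulas and lemmas of Appendices~\ref{app:V}--\ref{app:select} hold for finite and infinite samples alike.

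\subsection{Gradient of the Value Matrix}\label{app:V}

At initialization, the negative gradient of one sequence with respect to $\vW_V$ is $(\ve_o-\one/N)\,T^{-1}\sum_t\vx_t^\top$. Since $1/T=\mu\xi$, the first step gives
\[
\vW_V=\gamma\Big(\bm I-\frac{\one\one^\top}N\Big)\vV,\qquad
\gamma=\frac{\eta_V\mu}n,\qquad
\vV=n\,\hat\E\Big[\xi\,\ve_o\sum_{t\le T}\vx_t^\top\Big].
\]
The centering shifts all logits equally, so we may compute predictions and losses with $\gamma\vV$. The matrix $\vV$ is nonnegative and its trigger rows vanish. For $k,u\in\cU$ and $w'\in[K]$, define
\begin{gather*}
A_k(t)=n\hat\E[\xi\,\I(o=k,\,t\le T)],\qquad A_k=A_k(1),\qquad
F_k(w')=n\hat\E[\xi\,\I(o=k,\,w=w')],\\
E_k(u)=n\hat\E\big[\xi\,\I(o=k)\cdot\#\{\text{irrelevant positions holding }u\}\big].
\end{gather*}
Let $\bar A(t)=\sum_\ell\pi_\ell\I(t\le T_\ell)$. The table lists the entries of the row $\vV_k$ and defines a reference row $\vV^0_k$.
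\begin{center}
\begin{tabular}{lcccc}
\toprule
 & position $t$ & current trigger $w'$ & previous trigger $w'$ & current or previous $u\in\cU$\\
\midrule
$\vV_k$ & $A_k(t)$ & $2F_k(w')$ & $F_k(w')$ & $A_k\I(u=k)+E_k(u)$\\
$\vV_k^0$ & $\bar A(t)$ & $2/K$ & $1/K$ & $\I(u=k)$\\
\bottomrule
\end{tabular}
\end{center}
The two token blocks agree on ordinary tokens because $z_T$ is a trigger. We call their common entry $V_{k,u}$. The trigger rows of $\vV^0$ are zero, and $\Delta_k=\|\vV_k-\vV_k^0\|_\infty$. Note that
\begin{equation}\label{eq:means}
\E A_k(t)=\bar A(t),\qquad\E F_k(w')=1/K,\qquad\E E_k(u)\le J/n .
\end{equation}

\subsection{Gradient of the Key-Query Matrix}

For a sequence in the second batch, let $\hat\vp=\mathrm{Softmax}(\gamma\vV\,T^{-1}\sum_t\vx_t)$ be the predicted distribution. Put
\[
h_t=(\ve_o-\hat\vp)^\top\vV\vx_t,\qquad\bar h=\frac1T\sum_th_t,\qquad\vg=\sum_t(h_t-\bar h)\vx_t .
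\]
The derivative of the loss in $\sigma_t$ is $-\gamma h_t$. At uniform attention, its derivative in the $t$-th score is therefore $-\gamma(h_t-\bar h)/T$. The second step gives
\[
\vW_{KQ}=\lambda\vG,\qquad\lambda=\frac{\eta_V\eta_{KQ}\mu^2}{nK},\qquad\vG=K\,\hat\E\big[\xi\,\vg\,\vx_T^\top\big].
\]
Let $h_t^0=\I(t\in\{\ell+2,\ell+3\})$. If $h_t$ is replaced by $h_t^0$, the structural parts of $\vg$ and $\vx_T$ are
\[
\vv_{\ell,w}=\Big(\vp_{\ell+2}+\vp_{\ell+3}-\frac2{T_\ell}\sum_{t\le T_\ell}\vp_t\ ;\ -\frac4{T_\ell}\ve_w\ ;\ \Big(1-\frac2{T_\ell}\Big)\ve_w\Big),\qquad
\vy_{\ell,w}=(\vp_{T_\ell};\ve_w;\bm0).
\]
Our reference matrix is
\[
\vG^0=\sum_{\ell\in\cS}\sum_{w\in[K]}\pi_\ell\,\vv_{\ell,w}\vy_{\ell,w}^\top .
\]
Its lexical entries vanish. It is the leading term computed in \cite{Kaw}, except that we retain the factor $1-2/T_\ell$, which affects the exact threshold.

\begin{lemm}\label{lem:cancel}
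Condition on $\vV$ and suppose $\|\vV\|_\infty\le B$. Let $\bar\vV=n^{-1}\sum_{k\in\cU}\vV_k$ and
\[
\tilde h_t=(\vV_o-\bar\vV)\vx_t,\qquad
\theta=\frac1n\sum_{k\in\cU}V_{k,k}-\frac1{n^2}\sum_{k,u\in\cU}V_{k,u},\qquad
\omega_0=3B\Big(\frac KN+3\gamma B\Big).
\]
Then $|h_t-\bar h|\le6B$, $|h_t-\tilde h_t|\le\omega_0$, and
\begin{equation}\label{eq:cancel}
\E[\tilde h_t\mid\ell,w]=\theta\,h_t^0 .
\end{equation}
Every structural entry of $\E\vG-\theta\vG^0$ has absolute value at most $4\omega_0\Lambda$. If $\|\vV-\vV^0\|_\infty\le1/20$ and $n\ge3$, then $\theta\ge1/2$.
\end{lemm}

\begin{proof}
The entries of $\vV\vx_t$ lie in $[0,3B]$. Hence $|h_t|\le3B$, and every entry of $\hat\vp$ is at least $e^{-3\gamma B}/N$. The total variation distance from $\hat\vp$ to $\Unif(\cU)$ is thus at most $1-ne^{-3\gamma B}/N\le K/N+3\gamma B$. This gives $|h_t-\tilde h_t|\le\omega_0$.

For \eqref{eq:cancel}, split $\vx_t$ into its three blocks. Given $(\ell,w)$, a block that does not encode the token $z_{\ell+2}$ is independent of $o$. Its contribution has mean zero, because $\E\vV_o=\bar\vV$. The remaining blocks are the current token at $t=\ell+2$ and the previous token at $t=\ell+3$. Each contributes $\E[V_{o,o}-n^{-1}\sum_kV_{k,o}]=\theta$.

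By \eqref{eq:struct}, it follows that $|\E[\vg[a]\mid\ell,w]-\theta\vv_{\ell,w}[a]|\le4\omega_0$ for structural $a$. Multiply by $K\xi\,\vx_T[a']$, with $a'$ structural, and take expectations. This gives the bound $4\omega_0\Lambda$. Under the last hypothesis, $\theta\ge1-1/n-1/10\ge1/2$.
\end{proof}

\subsection{Shortcut Index and Algorithm Selection}\label{app:select}

\begin{proof}[Proof of \eqref{eq:phibounds}]
For the lower bound, choose $\ell$ with $\pi_\ell=\pi_*$ and use $H(\ell+2)>\pi_*$. For the upper bound, split the sum defining $b$ at $\ell=1/\pi_*$:
\[
b\le\pi_*\sum_{4\le\ell\le1/\pi_*}\frac1{2\ell}+\frac{\pi_*}2\sum_{\ell>1/\pi_*}\pi_\ell\le\frac{\pi_*}2\big(\log(1/\pi_*)+1\big).
\]
Then use $\Phi\le(K+2)\pi_*+4b$.
\end{proof}

For a test sequence, write $j=\ell_1+2$ and $s_t=\vx_t^\top\vG\vx_T$, so that $\sigma_t\propto e^{\lambda s_t}$. The model ranks tokens $k$ by $\sum_t\sigma_t\vV_k\vx_t$.

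\begin{lemm}\label{lem:predict}
Let $o,u\in\cU$ be distinct and $w\in[K]$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Let $\|\vV\|_\infty\le B$, and consider a test sequence with label $o$. Suppose $(\vV_o-\vV_k)\vx_j\ge c_1$ for all $k\ne o$, and $s_j-s_t\ge c_2$ for all $t\ne j$. If $3BLe^{-\lambda c_2}<c_1$, the prediction is correct.
\item Let $\Delta_o,\Delta_u\le1/20$, and consider a test sequence $(u,w,o,u,\dots,u,w)$. If $s_{t_*}\ge\max\{s_3,s_4\}$ for some $5\le t_*<T$, the prediction is wrong.
\item If $\max_kA_k>2A_o+E_o(o)+E_o(u)+2F_o(w)$, the prediction on $(u,w,o,u,w)$ is wrong for every $\vW_{KQ}$.
\end{enumerate}
\end{lemm}

\begin{proof}
(a) We have $\sum_t\sigma_t(\vV_o-\vV_k)\vx_t\ge\sigma_j(c_1-3BLe^{-\lambda c_2})>0$.

(b) The number $(\vV_u^0-\vV_o^0)\vx_t$ equals $-1$ at $t=3$, $0$ at $t=4$ and $2$ at $t=t_*$. It is at least $1$ at all other positions. Passing from $\vV^0$ to $\vV$ changes it by at most $0.3$. Hence
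\[
\sum_t\sigma_t(\vV_u-\vV_o)\vx_t\ge1.7\sigma_{t_*}-1.3\sigma_3-0.3\sigma_4>0 .
\]

(c) For $t\le5$ we have $A_k(t)=A_k$, so $\vV_k\vx_t\ge A_k$. By the table, $\vV_o\vx_t\le2A_o+E_o(o)+E_o(u)+2F_o(w)$ at each of the five positions.
\end{proof}

\begin{lemm}\label{lem:criterion}
Suppose $\|\vV-\vV^0\|_\infty\le1/20$ and $\|\vG-\theta\vG^0\|_\infty\le\varepsilon\Lambda/100$ for some $\theta\ge1/2$. Then both assertions of Theorem~\ref{theo:inf} hold.
\end{lemm}

\begin{proof}
Take a test sequence with length $T$ and trigger $w$. Let $\ell=(T-3)/2$, and recall that $\pi_\ell=0$ if $\ell\notin\cS$. Then
\[
\vG^0\vx_T=\pi_\ell\sum_{w'}\vv_{\ell,w'}+\sum_{\ell'}\pi_{\ell'}\vv_{\ell',w}.
\]
Up to a term independent of $t$, the score $\vx_t^\top\vG^0\vx_T$ therefore equals
\begin{align*}
s_t^0={}&K\pi_\ell\,\I(t\in\{\ell+2,\ell+3\})+\pi_{t-2}+\pi_{t-3}+2b(t)\\
&+\big[1-2b+\pi_\ell(1-2/T)\big]\I(t=j)-4(b+\pi_\ell/T)\,\I(z_t=w).
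\end{align*}
A score involves at most nine entries of $\vG$, so for all $t,t'$,
\begin{equation}\label{eq:scoreerr}
\big|(s_t-s_{t'})-\theta(s^0_t-s^0_{t'})\big|\le0.18\,\varepsilon\Lambda .
\end{equation}

\emph{Case $\Phi\le1-\varepsilon$.} Here $\Lambda=1$ by \eqref{eq:phibounds}. For $t\ne j$,
\[
s_j^0-s_t^0\ge1+\pi_\ell(1-2/T)-K\pi_\ell\,\I(t\in\{\ell+2,\ell+3\})-H(t).
\]
If $\ell\in\cS$ and $t\in\{\ell+2,\ell+3\}$, this is at least $1-\Phi$. Otherwise it is at least $1-H(t)$. We have $H(t)\le\Phi$ when $t-2$ or $t-3$ lies in $\cS$, and $H(t)\le4b\le4/11$ when neither does. Thus $s_j^0-s_t^0\ge\varepsilon$ in all cases, and \eqref{eq:scoreerr} gives $s_j-s_t\ge\varepsilon/4$.

The learning rates give $\lambda\ge12\varepsilon^{-1}\log L$. Hence $1-\sigma_j\le Le^{-\lambda\varepsilon/4}\le L^{-2}$. For $k\ne o$ we have $(\vV_o^0-\vV_k^0)\vx_j\ge1$, so $(\vV_o-\vV_k)\vx_j\ge0.7$. Since $L\ge12$, Lemma~\ref{lem:predict}(a) applies with $B=3$.

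\emph{Case $\Phi\ge1+\varepsilon$.} Let $(\ell,t_*)$ attain the maximum in Definition~\ref{def:phi}. Take the sequence of Lemma~\ref{lem:predict}(b) with length $T_\ell$. Then $j=3$ and $5\le t_*<T$. Since $\min\cS\ge4$,
\[
s_4^0=0<s_3^0=1-2b+\pi_\ell(1-2/T),\qquad s^0_{t_*}-s_3^0=\Phi-1 .
\]
Moreover $\Phi-1\ge\varepsilon\Phi/(1+\varepsilon)\ge2\varepsilon\Lambda/3$. By \eqref{eq:scoreerr}, $s_{t_*}>\max\{s_3,s_4\}$, and Lemma~\ref{lem:predict}(b) applies.
\end{proof}

\subsection{Proof of Theorem~\ref{theo:inf}}

By \eqref{eq:means} and Assumption~\ref{ass}, $\|\vV-\vV^0\|_\infty\le J/n\le1/20$. Apply Lemma~\ref{lem:cancel} with $B=3$. Then $\theta\ge1/2$, and the structural entries of $\vG-\theta\vG^0$ are at most $C\Lambda(K+\eta_V)/N$ in absolute value.

For lexical entries, use $|\vg[a]|\le18\sum_t\vx_t[a]$. Given $(\ell,w)$, a fixed ordinary token occurs at most $J/n$ times on average. By \eqref{eq:struct}, an entry with lexical row and structural column is at most $18\Lambda J/n$ in absolute value. A lexical column is active only on an event $z_{T-1}=u$, which has probability $1/n$ given $(\ell,w)$. Its entries are at most $18(K/n)(2+J/n)$ in absolute value.

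For small enough $c$ in Assumption~\ref{ass}, all these bounds are below $\varepsilon\Lambda/100$. Lemma~\ref{lem:criterion} completes the proof. \qed

\section{Finite Sample Analysis}

\subsection{Value Matrix}

\begin{lemm}\label{lem:V}
Under the hypotheses of Theorem~\ref{theo:fin}, $\|\vV-\vV^0\|_\infty\le1/20$ with probability at least $1-\delta/2$.
\end{lemm}

\begin{proof}
Each of $A_k(t)$ and $F_k(w)$ is a sum of independent terms in $[0,\kappa n/M_V]$ with total mean at most $1$. By \eqref{eq:bern}, it is within $1/40$ of its mean except with probability $2e^{-cM_V/(\kappa n)}$.

For $E_k(u)$, apply Lemma~\ref{lem:rare} with $Y=\xi\,\I(o=k)$, $p=1/n$ and $\zeta=1/40$. Then $E_k(u)\le1/40$ except with probability $e^{-cM_V/(\kappa n)}$.

Since $A_k(t)=\bar A(t)=0$ for $t>\Tm$, there are at most $3N^2$ variables to control. A union bound and the table in Appendix~\ref{app:V} give the claim.
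\end{proof}

\subsection{Key-Query Matrix}

\begin{lemm}\label{lem:lex}
Condition on $\vV$ with $\|\vV\|_\infty\le B$. Let $\zeta\in(0,1]$, $Q=\zeta n/J\ge e^4$ and $\chi=\zeta M_{KQ}/(2\kappa K)$. With probability at least $1-4(J/\zeta)^2Q^{2-\chi}$, every lexical entry of $\vG$ has absolute value at most $18B\zeta\Lambda$.
\end{lemm}

\begin{proof}
By Lemma~\ref{lem:cancel},
\[
|\vG[a,a']|\le6BK\,\hat\E\Big[\xi\,\vx_T[a']\sum_t\vx_t[a]\Big].
\]
Suppose first that $a'$ is structural and $a$ encodes $v\in\cU$. Given $(\ell,w)$, the count $Z=\sum_t\vx_t[a]$ has law $\mathrm{Bin}(T-2,1/n)$, and it is the same for both token blocks. Apply Lemma~\ref{lem:rare} with $Y=\xi\,\vx_T[a']$ and $p=\Lambda/K$. The entry is at most $6B\zeta\Lambda$ except with probability $Q^{-\chi}$. At most $2J$ structural columns are ever active, so there are at most $2Jn$ such events.

Suppose next that $a'$ is lexical. The column vanishes unless $a'$ encodes a previous token $u\in\cU$. In that case put $Y=\xi\,\I(z_{T-1}=u)$, so that $\E Y=1/n\le1/K$. By \eqref{eq:cher} and $K/n\le\zeta/Q$,
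\[
\P\big(K\hat\E Y\ge\zeta\big)\le(e/Q)^{2\chi}\le Q^{-\chi}.
\]
Let $Z_v$ count the occurrences of $v\in\cU$ outside position $T-1$. Lemma~\ref{lem:rare} with $p=1/K$ gives $\P(K\hat\E[YZ_v]\ge\zeta)\le Q^{-\chi}$. Now $\sum_t\vx_t[a]$ is at most $2$ for structural $a$, and at most $1+Z_v$ if $a$ encodes $v$. Outside these $n+n^2$ events, every entry in a lexical column is therefore at most $18B\zeta$ in absolute value.

The total probability is at most $4n^2Q^{-\chi}$, and $n=QJ/\zeta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:fin}]
Condition on a matrix $\vV$ satisfying the conclusion of Lemma~\ref{lem:V}. We may take $B=3$, and $\theta\ge1/2$. Set $\zeta=\varepsilon/5400$.

A structural entry of $\vG$ is a sum of $M_{KQ}$ independent terms. By \eqref{eq:struct}, each term is at most $36\kappa K/M_{KQ}$ in absolute value, and their second moments sum to at most $36^2\kappa K\Lambda/M_{KQ}$. At most $6J^2$ structural entries are not identically zero. By \eqref{eq:bern}, all of them lie within $\zeta\Lambda$ of their means except with probability
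\[
12J^2\exp\big(-c\zeta^2M_{KQ}/(\kappa K)\big)\le\delta/4 .
\]
By Lemma~\ref{lem:cancel} and Assumption~\ref{ass}, these means lie within $4\omega_0\Lambda\le\zeta\Lambda$ of the entries of $\theta\vG^0$.

Assumption~\ref{ass} also gives $Q\ge e^4$. For large enough $C$, the bound on $M_{KQ}$ gives $\chi\ge2+\log(16J^2/(\zeta^2\delta))$. By Lemma~\ref{lem:lex}, all lexical entries are at most $54\zeta\Lambda$ in absolute value except with probability $\delta/4$.

Thus $\|\vG-\theta\vG^0\|_\infty\le\varepsilon\Lambda/100$, and Lemma~\ref{lem:criterion} applies.
\end{proof}

\section{Proof of Proposition~\ref{prop:lower}}

(i) We use the coupon collector theorem \cite{ER}: as $d\to\infty$, a sample of at most $(1-\zeta)d\log d$ uniform draws from $d$ items misses some item with probability tending to one.

Suppose some $o\in\cU$ is never a label in the pool for $\vW_V$. Row $o$ of $\vW_V$ and any trigger row start equal. While they are equal they have equal logits, and hence equal gradients. So they remain equal, and $o$ is never the unique maximizer.

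Now let $M_{KQ}\le(1-\zeta)K\log K$. Since $K\le n$, with probability tending to one the pool misses a trigger $w$, and some $u\in\cU$ never occurs in it as $z_{T-1}$. Every gradient in $\vW_{KQ}$ is a sum of vectors multiplied by $\vx_T^\top$, and training lengths are odd. So the columns for position $6$, current token $w$ and previous token $u$ remain zero. For distinct $o,o'\in\cU$, attention is then uniform on both
\[
(u,w,o,o',u,w)\qquad\text{and}\qquad(u,w,o',o,u,w).
\]
These sequences have the same average embedding and different labels, so one prediction is wrong.

(ii) Except with probability $e^{-M_V/N}$, the first batch contains a sequence of the shortest length. Its label $k$ has $A_k\ge\kappa n/M_V$. Fix distinct $o,u\in\cU$ and a trigger $w$. By \eqref{eq:means}, the variable $2A_o+E_o(o)+E_o(u)+2F_o(w)$ has mean at most $6$. It is therefore below $\kappa n/M_V$ except with probability $6M_V/(\kappa n)$. Apply Lemma~\ref{lem:predict}(c). \qed

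\section{Proof of Theorem~\ref{theo:sharp}}

In this appendix, ``whp'' means with probability tending to one. A random error is $o(1)$ if it tends to zero in probability.

Since $\pi_*=\kappa/m$ and $1\le\kappa\le1+m/\ell_0$, we have $m\asymp K$ and $\ell_0\to\infty$. Hence $\kappa\to\kappa_r$, $K/m\to\rho/\kappa_r$, and $\xi$ converges in distribution to $\xi^{(r)}$. Also $J=o(N)$, $n/N\to1$, $\gamma\to0$, $\Lambda=O(1)$ and $\lambda/\log L\to\infty$.

We repeatedly use the following consequence of \eqref{eq:cher} and a union bound.
\begin{itemize}
\item[$(\star)$] Let $d\to\infty$. Consider $d^{O(1)}$ sums, each of independent terms in $[0,O(1/\log d)]$, whose means tend to zero uniformly. Then the largest sum is $o(1)$.
\end{itemize}

\subsection{Extreme Loads}

Throw $M$ balls independently and uniformly into $d$ bins, where $d\to\infty$ and $M/(d\log d)\to\nu\in(0,\infty)$. The balls carry i.i.d.\ weights $Y\ge0$, independent of their bins. Assume that the weights are uniformly bounded, have mean one, and converge in distribution to $\xi^{(r')}$ for some $r'\ge0$. Unit weights correspond to $r'=0$. The \emph{load} of a bin is $d/M$ times its total weight. A number is \emph{beyond} $x>1$ if it exceeds $x$, and beyond $x\in(0,1)$ if it is below $x$.

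\begin{lemm}\label{lem:loads}
Fix $x>0$ with $x\ne1$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $\nu I_{r'}(x)>1$, then whp no load is beyond $x$. More generally, replace $Y$ by $Y'\in[0,Y]$, where the pairs $(Y,Y')$ are i.i.d.\ and independent of the bins. Then whp no bin has $\mathrm{load}+1-\E Y'$ beyond $x$.
\item If $\nu I_{r'}(x)<1$, then any prescribed set of $\Omega(d)$ bins whp contains a load beyond $x$.
\end{enumerate}
\end{lemm}

\begin{proof}
(i) Let $\varphi(y)=e^y-1-y$. For every real $s$, the function $y\mapsto\varphi(sy)$ is nondecreasing on $[0,\infty)$. The load $Z$ of a bin under the weights $Y'$ therefore satisfies
\[
\log\E\exp\Big(s\frac Md(Z-\E Y')\Big)\le\frac Md\,\E\varphi(sY')\le\frac Md\,\E\varphi(sY).
\]
Take the $s$ that attains $I_{r'}(x)$, which has the sign of $x-1$. Then $s(x-1)-\E\varphi(sY)\to I_{r'}(x)$. By Markov's inequality, the probability for one bin is at most $d^{-\nu I_{r'}(x)+o(1)}$. Sum over the bins.

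(ii) Replace $M$ by a Poisson number of balls, keeping the normalization $d/M$. Give it mean $M-M^{2/3}$ if $x>1$, and mean $M+M^{2/3}$ if $x<1$. Whp the Poisson number is at most $M$ in the first case and at least $M$ in the second. Loads are monotone in the number of balls, so it suffices to treat this model.

The loads $Z$ are now independent, and for all $s\in\R$,
\[
\frac dM\log\E e^{s(M/d)Z}\to\E[e^{s\xi^{(r')}}-1].
\]
The limit is finite and differentiable on $\R$. The G\"artner--Ellis theorem \cite[Theorem~2.3.6]{DZ} then gives $\liminf\frac dM\log\P(Z\in O)\ge-\inf_OI_{r'}$ for every open $O\subset(0,\infty)$. By continuity of $I_{r'}$, each load is beyond $x$ with probability at least $d^{-\nu I_{r'}(x)-o(1)}\gg1/d$. Independence completes the proof.
\end{proof}

\subsection{Value Matrix}

\begin{lemm}\label{lem:Vsharp}
For every $\alpha>0$, there is a constant $B$ such that whp $\|\vV\|_\infty\le B$. Moreover,
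\[
\max_{k,u}E_k(u)=o(1),\qquad\max_{k,w}F_k(w)=o(1),\qquad\bar\Delta:=\frac1n\sum_{k\in\cU}\Delta_k=o(1).
\]
If $\alpha>\alpha_*$, there is a constant $c_1>0$ such that whp $(\vV_o-\vV_k)\vx_j\ge c_1$ for every test sequence and every $k\ne o$. If $\alpha<\alpha_*$, then whp the model fails to generalize OOD.
\end{lemm}

\begin{proof}
Fix $\zeta\in(0,1)$. Lemma~\ref{lem:rare} gives $\P(E_k(u)\ge\zeta)\le Q^{-\Omega(\log n)}$ with $Q\to\infty$, which beats a union bound over $n^2$ pairs. The claim on $F_k(w)$ follows from $(\star)$, since its mean is $1/K$. The $A_k$ are loads with $d=n$, $\nu=\alpha$ and weights $\xi$. By Lemma~\ref{lem:loads}(i) with a large $x$, they are whp bounded by a constant. This bounds $\vV$.

The function $\bar A$ is nonincreasing. Split $[L]$ into the at most $1+1/\zeta$ intervals on which $\lfloor\bar A(t)/\zeta\rfloor$ is constant. If $t^-\le t\le t^+$ are the endpoints of the interval containing $t$, then
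\begin{equation}\label{eq:grid}
A_k(t^+)\le A_k(t)\le A_k(t^-),\qquad\bar A(t^-)-\bar A(t^+)\le\zeta .
\end{equation}
Each $A_k(t)$ has variance at most $\kappa n/M_V\to0$. Hence $\E\max_t|A_k(t)-\bar A(t)|\le\zeta+o(1)$. Since $\zeta$ is arbitrary, Markov's inequality and the table in Appendix~\ref{app:V} give $\bar\Delta=o(1)$.

Let $\alpha>\alpha_*$. Then $\alpha I_r(2y_*)>1$, and we can choose $\zeta\in(0,1-y_*)$ with $\alpha I_r(y_*+\zeta)>1$. Apply Lemma~\ref{lem:loads}(i) at the boundedly many endpoints in \eqref{eq:grid}. Use first $x=2y_*$ and $Y'=\xi\,\I(t^-\le T)$, then $x=y_*+\zeta$ and $Y'=\xi(1+\I(t^+\le T))/2$. Whp, for all $k,o\in\cU$ and all $t$,
\[
A_k(t^-)\le2y_*-1+\bar A(t^-),\qquad A_o+A_o(t^+)\ge2y_*+2\zeta-1+\bar A(t^+).
\]
By \eqref{eq:grid}, $A_o+A_o(t)-A_k(t)\ge\zeta$. Thus $(\vV_o-\vV_k)\vx_j\ge\zeta-E_k(o)-F_k(w)\ge\zeta/2$ for ordinary $k\ne o$. The same bound follows for triggers $k$, because their rows vanish and $\vV\ge0$.

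Let $\alpha<\alpha_*$. Then $\alpha I_r(y_*)<1$, and we can choose $\zeta>0$ with $\alpha I_r(2y_*+\zeta)<1$. By Lemma~\ref{lem:loads}(ii), whp there are $o$ and $k$ with $A_o<y_*$ and $A_k>2y_*+\zeta$. Lemma~\ref{lem:predict}(c) applies.
\end{proof}

\subsection{Key-Query Matrix}

On the second batch, define
\[
\hat\pi_{\ell',w'}=K\hat\E[\xi\,\I(\ell=\ell',\,w=w')],\qquad
S_w=\sum_\ell\hat\pi_{\ell,w},\qquad P_\ell=\sum_w\hat\pi_{\ell,w},
\]
with $\hat\pi_{\ell,w}=P_\ell=0$ for $\ell\notin\cS$. The $S_w$ are loads with $d=K$, $\nu=\beta$ and weights $\xi$. For $\ell\in\cS$, the ratios $P_\ell/(K\pi_\ell)$ are loads with $d=m$, $\nu=\beta\rho/\kappa_r$ and unit weights.

\begin{lemm}\label{lem:Gsharp}
For all $\alpha,\beta>0$, uniformly over test sequences and positions $t$,
\[
s_t=S_w\,\I(t=j)+P_\ell\,\I(t\in\{\ell+2,\ell+3\})+o(1),\qquad\text{where }\ell=(T-3)/2 .
\]
\end{lemm}

\begin{proof}
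By Lemma~\ref{lem:Vsharp}, we may condition on matrices $\vV$ with $\|\vV\|_\infty\le B$ and $\bar\Delta\to0$. For fixed $\zeta$, Lemma~\ref{lem:lex} applies with $Q\to\infty$, $\chi=\Omega(\log K)$ and $J\le K^{O(1)}$. So the lexical entries of $\vG$ are uniformly $o(1)$.

Consider a training sequence. Replacing $\vV$ by $\vV^0$ changes $\tilde h_t$ by at most $3\Delta_o+3\bar\Delta$. After this replacement, $\tilde h_t$ is the sum of $\I(z=o)-1/n$ over the ordinary tokens $z$ at positions $t$ and $t-1$. Therefore
\[
\E\big[|h_t-h_t^0|\,\big|\,\ell,w\big]\le\omega_0+6\bar\Delta+4/n=:\omega\to0 .
\]
Let $\hat\vG=\sum_{\ell,w}\hat\pi_{\ell,w}\vv_{\ell,w}\vy_{\ell,w}^\top$. For structural $a$ and $a'$,
\[
|(\vG-\hat\vG)[a,a']|\le K\hat\E\big[\xi\,\vx_T[a']\,\big|\vg[a]-\vv_{\ell,w}[a]\big|\big].
\]
The right side is a sum of independent nonnegative terms of size $O(1/\log K)$. By \eqref{eq:struct}, its mean is at most $4\omega\Lambda$. At most $6J^2$ of these sums are not identically zero, so $(\star)$ gives $\|\vG-\hat\vG\|_\infty=o(1)$.

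Since $\E\hat\pi_{\ell,w}\le\pi_*\to0$, $(\star)$ also gives $\max\hat\pi_{\ell,w}=o(1)$. By Lemma~\ref{lem:loads}(i), all $S_w$ and $P_\ell$ are whp bounded by a constant. On a test sequence with trigger $w$,
\[
\vx_t^\top\vv_{\ell',w'}=\I(t\in\{\ell'+2,\ell'+3\})+\I(t=j,\,w'=w)+O(1/\ell_0),\qquad
\vy_{\ell',w'}^\top\vx_T=\I(\ell'=\ell)+\I(w'=w).
\]
Multiply these and sum against $\hat\pi_{\ell',w'}$. This gives the two stated terms, with a remainder of absolute value at most $3\max\hat\pi_{\ell',w'}+O((S_w+P_\ell)/\ell_0)=o(1)$.
\end{proof}

\subsection{Completing the Proof}

\emph{Success.} Let $\alpha>\alpha_*$ and $\beta>\beta_*$, so that $\rho<1$. By continuity there are $\rho<x_1<x_*<x_2<1$ with
\[
\frac{\beta\rho}{\kappa_r}I_0(x_1/\rho)>1,\qquad\beta I_r(x_2)>1 .
\]
By Lemma~\ref{lem:loads}(i), whp $P_\ell\le K\pi_*x_1/\rho=x_1+o(1)$ for all $\ell$, and $S_w\ge x_2$ for all $w$. Lemma~\ref{lem:Gsharp} then gives $s_j-s_t\ge(x_2-x_1)/2$ for every test sequence and every $t\ne j$. Since $\lambda/\log L\to\infty$, Lemmas~\ref{lem:Vsharp} and~\ref{lem:predict}(a) give OOD generalization.

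\emph{Failure.} Lemma~\ref{lem:Vsharp} covers $\alpha<\alpha_*$. Let $\beta<\beta_*$. There are $x_1<x_2$ with $x_1\in(0,1)$, $x_2>\rho$ and
\[
\beta I_r(x_1)<1,\qquad\frac{\beta\rho}{\kappa_r}I_0(x_2/\rho)<1 .
\]
Indeed, for $\rho<1$ take both close to $x_*$. For $\rho\ge1$, take $x_1$ close to $1$ and $x_2$ close to $\rho$.

Choose $\zeta\in(0,1)$ with $x_2/(1+r\zeta)>x_1$. The $\lfloor\zeta m\rfloor$ shortest lengths satisfy $K\pi_\ell\ge\rho/(1+r\zeta)-o(1)$. By Lemma~\ref{lem:loads}(ii), whp one of them has $P_\ell\ge x_2/(1+r\zeta)-o(1)$, and some trigger has $S_w<x_1$. Since $\bar\Delta=o(1)$, whp there are distinct $o,u\in\cU$ with $\Delta_o,\Delta_u\le1/20$.

Take the sequence $(u,w,o,u,\dots,u,w)$ of length $T_\ell$. Lemma~\ref{lem:Gsharp} gives $s_{\ell+2}=P_\ell+o(1)$, $s_3=S_w+o(1)$ and $s_4=o(1)$. So whp $s_{\ell+2}>\max\{s_3,s_4\}$, and the prediction is wrong by Lemma~\ref{lem:predict}(b). \qed

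\end{document}
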